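# THE NUMBER OF REWARD MODELS NEEDED FOR CERTIFIED GUIDANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reward model that improves a policy early in training can lower the true reward later. The usual remedy is to replace it. We determine how many reward models are needed under natural policy gradient with a fixed linear space of guidance rewards. Let $1/T$ be the KL coefficient. For every convex set of bounded rewards compatible with the data, $\lceil T\rceil$ frozen rewards reach the pessimistic KL-regularized policy without ever lowering a compatible reward. With $K\le cT$ rewards, the unavoidable drop along the way is $\Theta(\min\{1,T/K^2\})$ in the worst case. We then quantify how preference labels substitute for reward models. When the reward is known to accuracy $\eta$, the worst-case support horizon of $K$ rewards is $4K\log(1/\eta)+O(K)$. Consequently, in fixed dimension, approaching the true regularized optimum with no decrease in true reward takes
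$$\Theta\big((T^2+e^{T/(2K)})\log(1/\alpha)\big)$$
Bradley–Terry labels at failure probability $\alpha$.

## 1 INTRODUCTION

Preference data determine a set of plausible rewards. Training is *certified* if it never lowers any of them. A single guidance reward can lose this property as the policy moves, which is the familiar overoptimization curve (Gao et al., 2023). Iterated reinforcement learning from human feedback (RLHF) responds by training against a sequence of reward models. How long must that sequence be, and how much can additional labels shorten it?

Anonymous (2027) introduced the support horizon, the duration for which fixed preference information and limited reward adaptation can certify progress. That work solves a scalar model in which all feasible preferences share one control, and derives a quadratic label cost. It also observes that plausible preferences may in general require incompatible controls, and leaves the joint query and control complexity open.

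We settle the worst-case form of this question for natural policy gradient, measuring adaptation by the number $K$ of frozen reward models. The dynamic upper bounds do not depend on the number of responses, the feature dimension, or the coverage of the reference policy. The lower bounds need only two features and one unresolved direction.

Writing $1/T$ for the KL coefficient, we prove the following.

- **Every pessimistic policy has a certified route.** It is reached exactly with $\lceil T\rceil$ rewards and no additional data. The order $T$ is necessary even if guidance rewards are arbitrary functions (Theorem 1 and Proposition 1).
- **Fewer rewards force overoptimization of order $\min\{1,T/K^2\}$.** In particular, order $\sqrt T$ rewards are necessary and sufficient to keep every drop below a small constant (Theorems 1 and 2).
- **Each reward supports time $4\log(1/\eta)+O(1)$ at accuracy $\eta$.** The constant $4$ is exact, which gives matching label bounds including the exponent in $e^{T/(2K)}$ (Theorems 3 and 4).

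## 2 RELATED WORK

Karwowski et al. (2024) prevent Goodharting by stopping once a plausible reward could decrease, which can forfeit later gains. Wolf et al. (2025) observe experimentally that overoptimization tends to shrink over rounds of iterated RLHF. Our results give the optimal worst-case rate at which changing the guidance reward can shrink it, even with the data held fixed.

Pessimistic methods bound the quality of a final policy (Ghavamzadeh et al., 2016; Zhu et al., 2023; Xiong et al., 2024). Aouad et al. (2026) relate final gain to the label and divergence budgets, and Huang et al. (2026) show that resetting the KL reference makes optimization of a given reward efficient. These results do not certify intermediate policies under reward ambiguity. Conservative policy iteration obtains monotone improvement by mixing policies (Kakade & Langford, 2002), whereas here the policy can be steered only through a reward.

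Improving several objectives at one point is the purpose of the minimum-norm direction of Fliege & Svaiter (2000) and Désidéri (2012). Our rule in Section 6 is a look-ahead version of that direction. The path in Section 4 is the moment spline of Grosse et al. (2013), introduced for annealed importance sampling. We analyze it with a third-derivative bound of the kind used by Bach (2010). The placement of its knots and the resulting certificate are our contribution.

Statistically, choosing a common control is a problem with multiple correct answers. Degenne & Koolen (2019) characterize such problems, for finitely many answers, as the error probability vanishes. We instead determine the dependence on the horizon and adaptation budget. The statistical tools are standard (Awerbuch & Kleinberg, 2004; Kaufmann et al., 2016). The new step is to find how close two rewards can be while admitting no common control.

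## 3 PROBLEM SETTING FOR GUIDANCE BY FROZEN REWARDS

### 3.1 How a schedule moves the policy

Prompts $x$ are drawn from a full-support distribution on a finite set. Each prompt has finitely many responses, and the reference policy $\pi_0$ has full support. We identify rewards that differ by a function of $x$, and write
$$\|f\|=\max_{x,y,y'}|f(x,y)-f(x,y')|,\qquad J_f(\pi)=\mathbb E_x\mathbb E_{y\sim\pi(\cdot|x)}f(x,y).$$
Variances, covariances and KL divergences are computed within each prompt and then averaged. The tilt of $\pi$ by $f$ is $\pi[f](y|x)\propto\pi(y|x)e^{f(x,y)}$.

Fix a linear space $\mathcal G$ of guidance rewards. A *$K$-stage schedule* is a piecewise constant function $t\mapsto f_t\in\mathcal G$ on a bounded interval, with at most $K$ pieces. Natural policy gradient with log-linear policies follows
$$\pi_t=\pi_0\Big[\int_0^t f_s\,ds\Big],\qquad \frac{d}{dt}J_r(\pi_t)=\operatorname{Cov}_{\pi_t}(r,f_t).\tag{1}$$
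A stage of duration $S$ ends at the exact RLHF solution with coefficient $1/S$ and the previous policy as reference. The policies inside the stage are the solutions for larger coefficients.

The derivative of a covariance along a tilt is a third central moment. A centered copy of $g$ is bounded by $\|g\|$, so
$$\Big|\frac{d}{ds}\operatorname{Cov}_{\pi[sf]}(g,f)\Big|\le\|g\|\operatorname{Var}_{\pi[sf]}f,\qquad \Big|\frac{d}{ds}\operatorname{Var}_{\pi[sg]}f\Big|\le\|g\|\operatorname{Var}_{\pi[sg]}f.\tag{2}$$

### 3.2 Compatible rewards and the depth of overoptimization

The data supply a nonempty compact convex set $\mathcal U\subset\mathcal G$ with $\|r\|\le1$ for all $r\in\mathcal U$. Its *width* is $\max_{r,r'\in\mathcal U}\|r-r'\|$. An *instance* consists of the prompt distribution, $\pi_0$, $\mathcal G$ and $\mathcal U$. The *dip* of a schedule is
$$\max_{r\in\mathcal U}\ \max_{t\le t'}\ \big(J_r(\pi_t)-J_r(\pi_{t'})\big).$$
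A schedule is *certified* if its dip is zero.

### 3.3 The pessimistic target

The certified gain of a policy and the pessimistic policy are
$$\Gamma(\pi)=\min_{r\in\mathcal U}\big(J_r(\pi)-J_r(\pi_0)\big),\qquad \pi_T^{\rm pes}=\arg\max_\pi\Big\{\Gamma(\pi)-\frac1T\mathrm{KL}(\pi\|\pi_0)\Big\}.$$
Put $\Gamma_T=\Gamma(\pi_T^{\rm pes})$. Optimality gives, for every policy $\pi'$,
$$\Gamma_T\ge\Gamma(\pi')-\mathrm{KL}(\pi'\|\pi_0)/T.\tag{3}$$
We have $0\le\Gamma_T\le1$, and $\Gamma_T=0$ only if $\pi_T^{\rm pes}=\pi_0$. The minimax theorem provides a saddle point, hence a reward $r^\circ\in\mathcal U$ with
$$\pi_T^{\rm pes}=\pi_0[Tr^\circ],\qquad J_{r^\circ}(\pi_T^{\rm pes})-J_{r^\circ}(\pi_0)=\Gamma_T.\tag{4}$$
One stage therefore reaches the target, but other compatible rewards may fall along the way.

## 4 A CERTIFIED ROUTE TO THE PESSIMISTIC POLICY

**Theorem 1 (Dimension-free certified guidance).** *Fix any instance, $T>0$ and $K\ge1$.*

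*(a) Some $K$-stage schedule on $[0,T]$ ends at $\pi_T^{\rm pes}$ and satisfies, throughout every stage,*
$$\boxed{\ \min_{r\in\mathcal U}\frac{d}{dt}J_r(\pi_t)\ \ge\ \Big(1-\frac TK\Big)\frac{\Gamma_T}{T}\ }$$
*In particular, it is certified when $K\ge T$.*

*(b) Some $K$-stage schedule ends at $\pi_T^{\rm pes}$ with dip at most $\Gamma_TT/(2K^2)$.*

*Proof.* If $\Gamma_T=0$, use the zero reward. Otherwise let $b(g)=J_g(\pi_T^{\rm pes})-J_g(\pi_0)$, so that $b(r)\ge\Gamma_T$ on $\mathcal U$.

The function $\theta\mapsto\mathbb E_x\log\mathbb E_{\pi_0(\cdot|x)}e^{\theta}$ is finite, differentiable and strictly convex on $\mathcal G$. The gradient of such a function is a homeomorphism onto an open convex set (Rockafellar, 1970, Theorem 26.5). Here the gradient is the functional $g\mapsto J_g(\pi_0[\theta])$. Thus there is a continuous path $\theta(\lambda)\in\mathcal G$, $0\le\lambda\le1$, from $0$ to $Tr^\circ$ with
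$$J_g(\pi_0[\theta(\lambda)])=J_g(\pi_0)+\lambda b(g)\qquad\text{for all }g\in\mathcal G.$$
Put $a(\lambda)=b(\theta(\lambda))$. By (4), $a(0)=0$ and $a(1)=T\Gamma_T$.

For $\lambda<\lambda'$, consider the chord $p_s=\pi_0[\theta(\lambda)+sf]$, $0\le s\le1$, where $f=\theta(\lambda')-\theta(\lambda)$. Write $\Delta\lambda$ and $\Delta a$ for the increments. By (1),
$$\int_0^1\operatorname{Cov}_{p_s}(g,f)\,ds=\Delta\lambda\,b(g),\qquad\text{so}\qquad\int_0^1\operatorname{Var}_{p_s}f\,ds=\Delta\lambda\,\Delta a.$$
In particular, $a$ is increasing. For $r\in\mathcal U$ and $F(s)=J_r(p_s)$, these identities and (2) give
$$F(1)-F(0)\ge\Delta\lambda\,\Gamma_T,\qquad\int_0^1|F''|\le\Delta\lambda\,\Delta a.\tag{5}$$

For (a), choose $K$ chords with $\Delta a=T\Gamma_T/K$. Traverse each in time $T\Delta\lambda$, using the reward $f/(T\Delta\lambda)$. By (5), $F'\ge\Delta\lambda(\Gamma_T-\Delta a)$ on the whole chord. Dividing by $T\Delta\lambda$ gives the claim.

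For (b), choose chords with $\Delta\lambda+\Delta a/(T\Gamma_T)=2/K$. Then $\Delta\lambda\,\Delta a\le T\Gamma_T/K^2$. On $[0,1]$, the function $F$ differs from its linear interpolant by at most $\frac14\int|F''|$. Hence $J_r$ stays within $T\Gamma_T/(4K^2)$ of a nondecreasing function. □

No schedule on $[0,T]$ with this endpoint can certify a uniform rate above $\Gamma_T/T$. Part (a) attains that rate up to the factor $1-T/K$ on every instance. It also shows that once $K\ge T$, selecting a common control costs no labels. Any guarantee for the pessimistic policy, under any valid convex confidence set, can be obtained with monotone true reward from the same data.

## 5 UNAVOIDABLE OVEROPTIMIZATION WITH FEWER REWARDS

Both parts of Theorem 1 have the right order, even for schedules that aim at only half of the gain.

**Theorem 2 (Depth of overoptimization).** *There is an absolute $c>0$ with the following property. For every $T\ge1/c$ there is an instance with one prompt, $\dim\mathcal G=2$ and $\mathcal U$ a segment, on which every $K$-stage schedule with $K\le cT$ and final certified gain at least $\Gamma_T/2$ satisfies*
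$$\boxed{\ \mathrm{dip}\ \ge\ c\min\{1,\,T/K^2\}\ }$$

The responses form a ladder with about $\sqrt T$ rungs. The data identify the value of climbing, but not whether even or odd rungs are better. Climbing makes the mass on even rungs oscillate, and the guidance must cancel each oscillation. A frozen reward can cancel it only to first order. Appendix A.2 gives the proof.

Comparisons between rungs of equal parity have the same law under all rewards in this $\mathcal U$. Suppose a procedure uses any number of such comparisons and always collects half of the gain. Then for one of the two extreme rewards, the true reward suffers this dip with probability at least $1/2$.

Theorem 2 uses the restriction to $\mathcal G$. The need for order $T$ rewards to reach zero dip does not.

**Proposition 1 (Arbitrary guidance rewards).** *For all large $T$ there is an instance with three responses and $\mathcal G$ the space of all rewards, on which every certified schedule with final certified gain at least $\Gamma_T/2$ has $\Omega(T)$ stages.*

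Appendix A.3 gives the proof.

## 6 THE SUPPORT HORIZON OF $K$ REWARD MODELS

More data reduce the width of $\mathcal U$, so each reward should last longer. Rescaling a reward rescales time, so we measure the horizon by the policy reached. Let $T^*(K,\eta)$ be the supremum of all $T$ such that, on every instance of width at most $\eta$, some certified $K$-stage schedule ends at $\pi_0[Tr]$ for some $r\in\mathcal U$.

Call two policies *close* if their total variation distance is at most $1/4$ on every prompt.

**Theorem 3 (Sharp support horizon).** *Let $K\ge1$, $0<\eta\le1/10$ and $C=5\cdot10^4$. Then*
$$\boxed{\ 4K\log\Big(1+\frac1{48\eta}\Big)\ \le\ T^*(K,\eta)\ \le\ 4K\log\frac C\eta\ }$$
*More precisely:*

*(a) For any $\eta>0$ and any instance of width at most $\eta$, there is a $K$-stage schedule of duration $4K\log(1+1/(48\eta))$ with $f_t\in\mathcal U$ and $\frac d{dt}J_r(\pi_t)\ge\frac12\operatorname{Var}_{\pi_t}f_t$ for all $r\in\mathcal U$.*

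*(b) There is an instance with $\dim\mathcal G=2$ and $\mathcal U$ a segment of width $\eta$, on which no certified $K$-stage schedule ends close to any $\pi_0[Tr]$ with $r\in\mathcal U$ and $T\ge4K\log(C/\eta)$.*

The constant $4$ has a simple source. A compatible reward can lose its certificate only where its variance is below $\eta^2$. Moving between two such bottlenecks on different reward levels takes a log-odds from about $-2\log(1/\eta)$ to about $2\log(1/\eta)$. The following lemma shows that no response distribution is substantially faster.

**Lemma 1 (Stability between two times).** *Let $\|f\|\le1$, $\|e\|\le\eta$ and $S=4\log(1+1/(48\eta))$. For any policy $\pi$, write $v(s)=\operatorname{Var}_{\pi[sf]}f$ and $\gamma(s)=\operatorname{Cov}_{\pi[sf]}(e,f)$. If $|s-s'|\le S$, then*
$$|\gamma(s)-\gamma(s')|\le\big(v(s)+v(s')\big)/8.$$

*Proof of Theorem 3(a).* At the start of a stage with policy $\pi$, choose
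$$(s_*,f)\in\arg\min_{(s,g)\in[0,S]\times\mathcal U}\operatorname{Var}_{\pi[sg]}g,$$
and train on $f$ for time $S$. Fix $r\in\mathcal U$ and put $e=r-f$. First-order optimality in the direction $e$, together with (2), gives
$$2\gamma(s_*)+s_*\eta\,v(s_*)\ge0.$$
Since $S\eta\le1/12$, we have $\gamma(s_*)\ge-v(s_*)/24$. Also $v(s_*)\le v(s)$ on $[0,S]$. Lemma 1 therefore yields
$$\operatorname{Cov}_{\pi[sf]}(r,f)=v(s)+\gamma(s)\ge\big(1-\tfrac1{24}-\tfrac14\big)v(s)\ge\tfrac12v(s).$$
Repeat for $K$ stages. At time $t$ the policy is $\pi_0[t\bar r]$, where $\bar r\in\mathcal U$ is the time average of the guidance. □

Appendix A.4 proves the lemma. Appendix A.5 proves part (b) by arranging $K+1$ bottlenecks whose demands alternate.

## 7 JOINT QUERY AND CONTROL COMPLEXITY

A procedure knows the prompt distribution, $\pi_0$, and a space $\mathcal G$ of dimension at most $d$. The true reward $r_\star\in\mathcal G$, with $\|r_\star\|\le1$, is unknown. A query $(x,y,y')$ returns a Bernoulli label with logit $r_\star(x,y)-r_\star(x,y')$. Queries may be adaptive and interleaved with training.

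The procedure executes a $K$-stage schedule. It *succeeds* if $J_{r_\star}(\pi_t)$ never decreases and the final policy is close to $\pi_0[Tr_\star]$. Let $N^*$ be the least worst-case expected number of labels among procedures that succeed with probability at least $1-\alpha$ on every such problem.

**Theorem 4 (Labels versus reward models).** *There are absolute constants $c',C'>0$ such that, for $T\ge2$, $K\ge1$, $d\ge2$ and $0<\alpha\le1/4$,*
$$\boxed{\ c'\big(T^2+e^{T/(2K)}\big)\log\frac1\alpha\ \le\ N^*\ \le\ C'd^3\big(T^2+e^{T/(2K)}\big)\log\frac{d}\alpha\ }$$

The term $T^2$ is the cost of locating the final policy. The exponential term is the cost of selecting a control. In fixed dimension, polynomially many labels suffice exactly when $K=\Omega(T/\log T)$. Monotonicity costs only a constant factor exactly when $T/K\le4\log T+O(1)$.

Every reward in this problem is feasible on its own, since training on $r_\star$ succeeds in one stage. The set of dynamically infeasible alternatives in Anonymous (2027, Section 7) is therefore empty, and the lower bound based on it is zero. Incompatibility between individually feasible rewards can nevertheless force exponentially many labels. Appendix B gives the proof.

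## 8 DISCUSSION AND CONCLUSION

Three scales govern the number of reward models in the worst case. About $\sqrt T$ rewards prevent drops of constant size. About $T/\log T$ remove all drops if polynomially many labels can be requested. About $T$ remove all drops with whatever data are already available. The horizon grows linearly in the number of rewards but only logarithmically in the number of labels.

The exponential label cost is the price of an exact certificate with fixed guidance features. The violations in its hard instance are small, and its prompt probabilities are very uneven. Indeed, any single $f\in\mathcal U$ with variance $v$ has progress at least $v-\eta\sqrt v/2\ge-\eta^2/16$, so its dip by time $T$ is at most $\eta^2T/16$. The large drops of Theorem 2 arise when ambiguity is substantial.

Two questions remain open. One is the sharp dip as a joint function of $T$, $K$ and $\eta$. The other is the sharp dependence on $d$ in Theorem 4.

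## A PROOFS OF THE DYNAMIC RESULTS

### A.1 Scope of the results

All results concern the exact population dynamics (1), and we make no claim of computational efficiency. The rewards in Theorem 1 lie in $\mathcal G$ and may have large norm. Those in Theorem 3(a) lie in $\mathcal U$, but their endpoint need not be the pessimistic policy. All lower bounds allow arbitrary amplitudes, durations and advance planning.

### A.2 The ladder in Theorem 2

**The instance.** Let $M=\lfloor\sqrt T/20\rfloor$. Taking $c$ small makes $M$ larger than any required absolute constant. The responses are $j\in\{-M,\dots,M\}$. Set
$$u(j)=\frac j{32M},\qquad z(j)=\frac{(-1)^j}4,\qquad\mathcal U=\operatorname{conv}\{u+z,u-z\},\qquad\mathcal G=\operatorname{span}\{u,z\}.$$
Consider the policies $p_{s,w}(j)\propto\exp(-(j-s)^2+w(-1)^j)$. Let $Z_e(s)$ and $Z_o(s)$ be the sums of $e^{-(j-s)^2}$ over even and odd responses, and define
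$$\varphi(s)=\tfrac12\log\frac{Z_e(s)}{Z_o(s)},\qquad\ell=w+\varphi(s).$$
Then $J_z(p_{s,w})=\frac14\tanh\ell$. Take $\pi_0=p_{0,-\varphi(0)}$, so that $J_u(\pi_0)=J_z(\pi_0)=0$. Each stage moves $(s,w)$ along a line segment.

**Curvature.** Let $m_e,m_o$ and $v_e,v_o$ be the means and variances of $j$ conditional on parity. They depend only on $s$, and
$$m_e'=2v_e,\qquad m_o'=2v_o,\qquad\varphi''=2(v_e-v_o).$$
On the untruncated lattice $\mathbb Z$, the functions $m_e-s$, $m_o-s$, $v_e$ and $v_o$ are continuous and $2$-periodic. At an odd integer $s$, symmetry gives $v_e\ge1$ and $v_o\le\sum_{i\ne0}4i^2e^{-4i^2}<0.15$. By the Gaussian tails, truncation changes these four functions by $o(1)$ as $M\to\infty$, uniformly on $|s|\le M/2$.

Hence there are absolute constants $C_0\ge1$ and $\delta_0\in(0,1/2)$ such that, for large $M$ and $|s|\le M/2$:

- $|m_e-s|$, $|m_o-s|$, $m_e'$ and $m_o'$ are at most $C_0$;
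- $\varphi''(s)\ge1$ whenever $s$ is within $\delta_0$ of an odd integer.

**The schedule must climb.** Let $\pi'$ be uniform on $\{M-1,M\}$. Then $\Gamma(\pi')=(M-\frac12)/(32M)$. Since $Z_e(0),Z_o(0)\le2$, we have $\pi_0(j)\ge e^{-j^2}/4$, so $\mathrm{KL}(\pi'\|\pi_0)\le M^2+1$. By (3),
$$\Gamma_T\ge\tfrac1{32}-\tfrac1{400}-o(1)\ge\tfrac1{40}.$$
A final policy with gain at least $\Gamma_T/2$ therefore has $\mathbb Ej\ge0.4M$. Both conditional means increase in $s$, and at $s=M/3$ they are at most $M/3+C_0<0.4M$. Thus $s$ sweeps the whole interval $[0,M/3]$.

**A small dip confines the parity.** Let $\varepsilon$ be the dip. We may assume $\varepsilon\le1/16$. Applying the definition to $u\pm z$, the increments from any time to any later time satisfy
$$|\Delta J_z|\le\Delta J_u+\varepsilon.$$
In particular $|J_z|\le1/8$ throughout, so $|\tanh\ell|\le1/2$ and $|\Delta J_z|\ge\frac3{16}|\Delta\ell|$.

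The even responses have mass $\frac12+2J_z$. For two times with $|s|\le M/2$, conditioning on parity gives
$$|\Delta J_u|\le\frac{C_0\,(|\Delta s|+4|\Delta J_z|)}{32M}.$$
For $M\ge C_0$, these inequalities combine to
$$\frac3{16}|\Delta\ell|\le\frac{C_0|\Delta s|}{16M}+2\varepsilon.\tag{6}$$

**Some stage is too straight.** The interval $[0,M/3]$ contains $n=\lceil M/7\rceil$ disjoint windows of radius $\delta_0$ around odd integers. The values of $s$ at stage boundaries cut them into at most $n+K+1$ intervals. One of these contains an interval $[s_0-\delta,s_0+\delta]$ with
$$\delta=c_1\min\{1,M/K\},$$
where $c_1>0$ is absolute. No stage starts or ends in its interior, so a stage that visits $s_0$ traverses all of it.

On that stage $w$ is affine in $s$. Since $\varphi''\ge1$,
$$\ell(s_0+\delta)-2\ell(s_0)+\ell(s_0-\delta)\ge\delta^2.$$
On one of the two halves, $|\Delta\ell|\ge\delta^2/2$ and $|\Delta s|=\delta$. For $K\le cT$ with $c$ small, $M\delta=c_1\min\{M,M^2/K\}\ge C_0$. Then (6) gives $3\delta^2/32\le\delta^2/16+2\varepsilon$. Hence $\varepsilon\ge\delta^2/64$, which proves the theorem. □

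### A.3 Three responses in Proposition 1

Take
$$\mathcal U=\operatorname{conv}\{(0,2,-1)/3,\ (0,-1,2)/3\},\qquad\pi_0=(\tfrac12-\epsilon,\tfrac12,\epsilon),\qquad\epsilon=e^{-T/60}.$$
Moving mass $1/5$ from response 1 to each other response has certified gain $1/15$ and divergence at most $\log(1/\epsilon)$. By (3), $\Gamma_T\ge1/20$. Since $(0,0,1/3)\in\mathcal U$, any policy $p$ with gain at least $\Gamma_T/2$ has $p_3\ge3/40>1/15$.

Certification means $\dot p_3/2\le\dot p_2\le2\dot p_3$. So $p_2$ and $p_3$ never decrease, and $\dot p_3>0$ in every stage with a nonconstant reward $f$. While $p_3\le1/15$, we have $p_2\ge1/2$ and $p_1\ge1/4$. Therefore
$$f(2)-f(1)=\frac{\dot p_2}{p_2}+\frac{\dot p_2+\dot p_3}{p_1}\in[\dot p_3,16\dot p_3],$$
$$f(3)-f(1)=\frac{\dot p_3}{p_3}+\frac{\dot p_2+\dot p_3}{p_1}\in\Big[\frac{\dot p_3}{p_3},\frac{2\dot p_3}{p_3}\Big].$$
The ratio of these differences is constant within a stage and lies in $[p_3/2,16p_3]$. Each stage thus multiplies $p_3$ by at most $32$ until it reaches $1/15$. This gives $K\log32\ge T/60-\log15$. □

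### A.4 Proof of Lemma 1

By the triangle inequality it suffices to treat one prompt. We may assume $s<s'$ and that $f$ is not constant. The mean $m$ of $f$ is then strictly increasing along the tilt, with derivative $v$.

Let $X$ be the centered reward and let $\kappa_3,\kappa_4$ be its cumulants. Cauchy–Schwarz gives Pearson's inequality
$$\kappa_3^2=\big(\mathbb E[X(X^2-v)]\big)^2\le v(\kappa_4+2v^2).$$
Viewing $v$ as a function of $m$, it follows that
$$\frac{d^2v}{dm^2}=\frac{v\kappa_4-\kappa_3^2}{v^3}\ge-2.$$
Put $g=m(s')-m(s)\in(0,1]$, $V=v(s)+v(s')$ and $\mu=m-m(s)$. The function $v+\mu^2$ is convex in $\mu$. Comparing it with its chord gives
$$v\le V+\mu(g-\mu)\le V+g\min\{\mu,g-\mu\}.$$
Hence
$$s'-s=\int_0^g\frac{d\mu}v\ge\frac2g\log\Big(1+\frac{g^2}{2V}\Big).\tag{7}$$

By (2), $|\gamma(s')-\gamma(s)|\le\eta g$. By Cauchy–Schwarz, $|\gamma|\le\eta\sqrt v/2$, so also $|\gamma(s')-\gamma(s)|\le\eta\sqrt{V/2}$. If the difference exceeded $V/8$, we would have $V<8\eta g$ and $V<32\eta^2$. With $y=g/(48\eta)$, this gives
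$$\frac{g^2}{2V}>\max\{3y,36y^2\}\ge2y+y^2.$$
Then (7) yields $s'-s>(4/g)\log(1+y)\ge S$, where the last step uses $g\le1$ and concavity of the logarithm. This is a contradiction. □

### A.5 Alternating bottlenecks in Theorem 3(b)

Set
$$\zeta=\eta/4,\quad h=1-\eta,\quad L=\log(1000/\zeta),\quad q=e^{-2L}=\zeta^2/10^6,\quad t_i=4Li/h.$$
For $\eta\le1/10$ we have $\zeta L/h\le1/2$. Hence $t_K\le4K(L+2)$ and
$$t_K+2\le4K\log(4000e^{5/2}/\eta)\le4K\log(C/\eta).\tag{8}$$
We define features $u,z$ on three kinds of prompts, and take $\mathcal U=\operatorname{conv}\{u+z,u-z\}$ and $\mathcal G=\operatorname{span}\{u,z\}$. The definitions will give $\|u\pm z\|\le1$ and width $\|2z\|=\eta$.

**Bottleneck prompts.** Prompt $x\in\{0,\dots,K\}$ has probability proportional to $16^x$. It has a low response with $u=z=0$, and two high responses $\xi=\pm1$ with
$$u=h+(-1)^x\xi\zeta/2,\qquad z=\xi\zeta.$$
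Choose $\pi_0$ so that under $\pi_0[tu]$ the low and high responses have weights proportional to
$$q\,e^{-h(t-t_x)}\qquad\text{and}\qquad\tfrac12e^{(-1)^x\xi\zeta(t-t_x)/2}.$$
We claim that
$$(-1)^i\operatorname{Cov}(u,z)>\operatorname{Var}u\qquad\text{under }\pi_0[t_iu],\quad i=0,\dots,K.\tag{9}$$

Fix $i$. Let $A_x$ and $B_x$ be the variance of $u$ and the covariance of $u,z$ on prompt $x$, and put $F_x=(-1)^iB_x-A_x$. Cauchy–Schwarz gives $F_x\ge-A_x-\zeta\sqrt{A_x}$. There are three cases.

- For $x=i$, the high responses are balanced and the low response has mass $p\le q$. Direct calculation gives $F_i=(1-p)\zeta^2/4-p(1-p)h^2\ge\zeta^2/5$.
- For $x<i$, the low response has mass at most $q$. So $A_x\le\mathbb E(u-h)^2\le\zeta^2/4+q$, and $F_x\ge-\zeta^2$.
- For $x=i+k$ with $k\ge1$, the low weight is $q^{1-2k}$ and the total high weight is $\cosh(2\zeta Lk/h)\le e^k$. So $A_x\le\mathbb Eu^2\le(eq)^k\le\zeta^2500^{-2k}$, and $F_x\ge-2\zeta^2500^{-k}$.

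Summing proves (9), since
$$\sum_x16^{x-i}F_x\ge\zeta^2\Big(\frac15-\frac1{15}-\frac{32}{484}\Big)>0.$$

**A prompt that records progress.** Add a prompt with two responses, $u=(0,1)$, $z=0$, and reference odds $e^{-t_K}$ for the better response. Give it probability small enough that the strict inequalities (9) persist.

Write reachable policies as $\pi_0[\theta_1u+\theta_2z]$. If $T\ge4K\log(C/\eta)$ and $r\in\mathcal U$, then by (8) the policy $\pi_0[Tr]$ gives the better response probability above $0.88$. A close policy gives it probability above $1/2$, and therefore has $\theta_1>t_K$.

**A prompt that pins the unresolved direction.** By continuity, there is $\delta>0$ such that (9) holds under $\pi_0[t_iu+\theta_2z]$ for all $i$ and $|\theta_2|\le\delta$. Scale all prompt probabilities by $\omega$. Add a final prompt of probability $1-\omega$ with two equally likely responses, $u=0$ and $z=\pm\zeta$. This multiplies both sides of (9) by $\omega$.

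Along a certified schedule, increments from time zero satisfy $|\Delta J_z|\le\Delta J_u\le\omega$. The other prompts contribute at most $2\zeta\omega$ to $|\Delta J_z|$, so
$$(1-\omega)\,\zeta\,|\tanh(\zeta\theta_2)|\le2\omega.$$
Fix $\omega$ small enough that this forces $|\theta_2|\le\delta$.

**Counting stages.** Suppose a certified schedule ends with $\theta_1>t_K$. Let $\tau_i=\inf\{t:\theta_1(t)>t_i\}$, so that $\tau_0<\dots<\tau_K$ and $\theta_1(\tau_i)=t_i$. The reward $au+bz$ used just after $\tau_i$ has $a>0$.

At time $\tau_i$, put $\sigma=(-1)^i$, $A=\operatorname{Var}u$, $B=\operatorname{Cov}(u,z)$ and $H=\operatorname{Var}z$. We have $\sigma B>A$. Since $AH\ge B^2$, also $H>\sigma B$. Certification for $u-\sigma z$ requires
$$0\le\operatorname{Cov}(u-\sigma z,\,au+bz)=-a(\sigma B-A)-\sigma b(H-\sigma B).$$
Thus $(-1)^ib<0$. The sign of $b$ alternates at $K+1$ successive times, so the schedule has at least $K+1$ stages. □

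## B PROOFS OF THE LABEL BOUNDS

### B.1 Lower bound in Theorem 4

We use Lemma 1 of Kaufmann et al. (2016). For an adaptive procedure that stops almost surely, and any event $E$ determined by its transcript and internal randomness,
$$\sum_e\mathbb E[N_e]\,\mathrm{KL}(P_e\|P_e')\ge\mathrm{kl}\big(P(E),P'(E)\big).$$
Here $N_e$ counts uses of query $e$, whose label has law $P_e$ or $P'_e$ under the two hypotheses.

Suppose no schedule succeeds for both $r$ and $r'$, and let $E$ be the event that the executed schedule succeeds for $r$. Then $P(E)\ge1-\alpha$ and $P'(E)\le\alpha$. Bernoulli laws whose logits differ by $\Delta$ have divergence at most $\Delta^2/8$. For $\alpha\le1/4$ we obtain
$$N^*\ge\frac{8\,\mathrm{kl}(1-\alpha,\alpha)}{\|r-r'\|^2}\ge\frac{2\log(1/\alpha)}{\|r-r'\|^2}.\tag{10}$$

First take one prompt with two equally likely responses, and the rewards $\pm(0,2/T)$. Their target policies are more than $1/2$ apart in total variation, so no policy is close to both. By (10), $N^*\ge(T^2/8)\log(1/\alpha)$.

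Next let $\eta=Ce^{-T/(4K)}$. If $\eta>1/10$, then $e^{T/(2K)}$ is bounded by an absolute constant and the first bound suffices. Otherwise take the two endpoints of the segment in Theorem 3(b). A schedule that succeeded for both would be certified on the segment and end close to a target, which is impossible. By (10),
$$N^*\ge2C^{-2}e^{T/(2K)}\log(1/\alpha).$$
Averaging the two bounds completes the proof. □

### B.2 Upper bound in Theorem 4

Let $\eta=\min\{1/T,\ e^{-T/(4K)}/48\}$. We may take $\dim\mathcal G=d$. The functionals $g\mapsto g(x,y)-g(x,y')$ span the dual of $\mathcal G$. Choose $d$ of them with maximal absolute determinant. By Cramer's rule, every other such functional is a combination of these with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch & Kleinberg (2004).

Query each chosen comparison $O(d^2\eta^{-2}\log(d/\alpha))$ times. The logistic function has derivative at least $0.19$ on $[-1,1]$. Hoeffding's inequality and a union bound therefore give $d$ intervals of length $\eta/d$ that contain the true differences with probability at least $1-\alpha$.

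Let $\mathcal U$ consist of all $r\in\mathcal G$ with $\|r\|\le1$ whose chosen differences lie in these intervals. It is compact and convex, has width at most $\eta$, and contains $r_\star$ on the coverage event. If it is empty, use any schedule.

Otherwise run the schedule of Theorem 3(a) until time $T$. This takes at most $K$ stages because $4K\log(1+1/(48\eta))\ge T$. On the coverage event the true reward never decreases, and the endpoint is $\pi_0[T\bar r]$ with $\|T(\bar r-r_\star)\|\le1$.

Along a tilt by $g$, the probability of any set of responses changes at rate at most $\|g\|/4$, by Cauchy–Schwarz. The endpoint is therefore close to $\pi_0[Tr_\star]$. The procedure uses $O(d^3\eta^{-2}\log(d/\alpha))$ labels, which is the claimed bound. □
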